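# The Worst-Case Step-Size Threshold of Linear Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear knowledge distillation (LKD), a linear student fits hard labels mixed, with weight $\lambda$, with a teacher's predictions. On $n$ linearly independent samples, gradient descent is known to converge when the normalized step size $\gamma=\eta\|X\|_2^2/n$ is below $8$. For small $\lambda$, we determine how far this range can be extended, up to an additive constant. The threshold for convergence on all such data, for all teachers and initializations, is
$$2\log(1/\lambda)+4\log\log(1/\lambda)+O(1).$$
In contrast, the minimizer remains locally stable for all $\gamma<2/\lambda$. Our counterexamples have $\widetilde O(1/\lambda)$ samples and allow any prescribed bounded teacher logits. On them, gradient descent started at zero converges to an attracting cycle and never classifies the training set correctly. This sample size is optimal up to logarithmic factors.

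## 1. Introduction

Knowledge distillation [6] trains a student on the predictions of a teacher, usually together with the true labels. A recent paper [1] studies a linear student with distillation weight $\lambda$. Its risk bounds rest on a convergence result: gradient descent (GD) reaches the minimum-norm interpolator of the mixed labels whenever $\gamma=\eta\|X\|_2^2/n<8$.

This restriction matters most when $\lambda$ is small. That is the regime in which [1] finds imperfect teachers useful, and also the one in which it reports GD to be prohibitively slow. Two facts suggest that much larger steps should work. At $\lambda=0$, GD drives the loss to zero with any constant step size [13]. For $\lambda>0$, the minimizer is locally stable whenever $\gamma<2/\lambda$. Local stability does not imply convergence for general non-separable logistic regression [8, 9], but those counterexamples use linearly dependent samples, which LKD excludes. Appendix A discusses this literature.

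**Contribution.** Let $L=\log(1/\lambda)$, with $\lambda$ sufficiently small. We first prove that GD converges on all full-rank data whenever $\gamma<2L+4\log L-5$. We then construct data on which it fails with $\gamma\le 2L+4\log L+42$. The failure occurs from zero initialization and, at the cost of an additive constant, for any prescribed bounded teacher logits. Finally, we show that the construction uses the fewest possible samples, up to powers of $L$.

## 2. Problem setup

We use the setting of [1]. The training samples are $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$ for $i\in[n]$, with $d\ge n$. The teacher is an arbitrary function $\mathcal T:\mathbb R^d\to\mathbb R$. Let $\sigma$ be the sigmoid, $h_i=(1+y_i)/2$ and $p_i=\sigma(\mathcal T(x_i))$. With $\ell_q(u)=-q\log\sigma(u)-(1-q)\log\sigma(-u)$ and $\lambda\in(0,1]$, the student runs
$$w(t+1)=w(t)-\eta\nabla\widehat{\mathcal L}(w(t)),\qquad \widehat{\mathcal L}(w)=\frac1n\sum_{i=1}^n\Big[(1-\lambda)\ell_{h_i}(w^\top x_i)+\lambda\ell_{p_i}(w^\top x_i)\Big].$$

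**Assumption 1 (Full rank)** *The matrix $X=[x_1,\dots,x_n]^\top$ has rank $n$.*

This assumption implies linear separability. Define $\gamma:=\eta\|X\|_2^2/n$. Lemma 3 of [1] states that, under Assumption 1 and for $0<\gamma<8$,
$$w(t)\to w_\infty:=(I-X^\dagger X)w(0)+X^\dagger\sigma^{-1}\big((1-\lambda)h+\lambda p\big).\tag{1}$$
We define the *step-size threshold* $\gamma^\star(\lambda)$ as the supremum of the numbers that can replace $8$ in this statement. The statement must hold for all $n$ and $d$, all data satisfying Assumption 1, all teachers and all initializations.

It is convenient to work with margins. Put $\widetilde X=\mathrm{diag}(y)X$ and $u_t=\widetilde Xw(t)$. Let $\varepsilon_i:=\lambda\sigma(-y_i\mathcal T(x_i))\in(0,\lambda)$ be the mass that the mixed label gives to the wrong class. Then GD reads
$$u_{t+1}=u_t+A\big(\sigma(-u_t)-\varepsilon\big),\qquad A:=\frac\eta n\widetilde X\widetilde X^\top\succ0,\qquad\|A\|_2=\gamma.\tag{2}$$
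The unique fixed point is $u_i^\star=\log((1-\varepsilon_i)/\varepsilon_i)$. Since GD moves only in the row space of $X$, Eq. (1) is equivalent to $u_t\to u^\star$.

**Notation.** Throughout, $L=\log(1/\lambda)$. Scalar functions and inequalities act entrywise on vectors, and $\mathbf 1$ is the all-one vector. We write $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ and
$$J(a,b):=\mathrm{kl}(a,b)+\mathrm{kl}(b,a)=(a-b)\big(\sigma^{-1}(a)-\sigma^{-1}(b)\big).$$

## 3. Main results

We give the convergence guarantee first, then the matching construction, and then the role of the sample size. The proofs are in Appendix B.

### 3.1. Convergence beyond the smoothness bound

**Theorem 2** *There is an absolute constant $\lambda_0>0$ such that the following holds for $\lambda\in(0,\lambda_0]$. Suppose that Assumption 1 holds and*
$$0<\gamma<\Gamma:=2L+4\log L-5.$$
*Then $w(t)\to w_\infty$ for every teacher and every initialization. Moreover, the excess loss $\mathcal E(t)=\widehat{\mathcal L}(w(t))-\min\widehat{\mathcal L}$ satisfies*
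$$\sum_{t\ge1}\mathcal E(t)\le\frac{\|w(0)-w_\infty\|_2^2/\eta+\mathcal E(0)+3L}{2(1-\gamma/\Gamma)}.$$

**Remark.** The loss need not decrease at each step in this range. Requiring the distance to $w_\infty$ to decrease at each step would allow at most $2L+2\log L+O(1)$. The proof gains the remaining $2\log L$ by comparing consecutive iterates.

### 3.2. A matching counterexample

**Theorem 3** *For every $B\ge0$ there are $C_B,\lambda_B>0$ such that the following holds. Let $\lambda\in(0,\lambda_B]$ and $d\ge n\ge C_BL^3/\lambda$. Fix any labels $y_1,\dots,y_n$ and any logits $z_1,\dots,z_n\in[-B,B]$. Then there are a matrix $X$ satisfying Assumption 1 and a step size with*
$$\gamma\le2L+4\log L+2B+42$$
*such that, for every teacher with $\mathcal T(x_i)=z_i$, GD from $w(0)=0$ has these properties.*

1. *It converges to a cycle of period $\Theta_B(1/\lambda)$, which is linearly stable within the row space of $X$.*
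2. *Every iterate with $t\ge1$ misclassifies exactly one training sample.*
3. *The bound $\|\nabla^2\widehat{\mathcal L}\|_2\le0.01/\eta$ holds at $w_\infty$ and at every iterate with $t\ge1$.*

*In addition, $XX^\top$ has condition number $O(L)$, and the norms $\|x_i\|_2$ agree up to a factor $1+o(1)$ as $\lambda\to0$.*

The teacher can be linear, namely $\mathcal T(x)=(X^\dagger z)^\top x$. Taking $z=y$ gives a teacher that is correct on every training sample, and taking $z=0$ gives label smoothing. By Property 3, the curvature at the iterates gives no sign of the failure: it stays far below the edge-of-stability value $2/\eta$ [2].

The cycle is a *traveling wave* on a ring of samples. At each step one sample is misclassified, and correcting it pushes the next sample across the decision boundary.

The constants can be read from the shape of the wave. A margin rests near $L$, descends gradually to $\tau\approx\log L$, and falls to $-\tau$ in one step. It then jumps to about $2L+\tau$ and returns to rest. The jump contributes $2L+2\tau$ to $\|A\|_2$, and the one-step fall contributes another $2\tau$.

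Combining Theorem 2 with the case $B=0$ of Theorem 3 gives the threshold.

**Corollary 4** *For all sufficiently small $\lambda>0$,*
$$-5\ \le\ \gamma^\star(\lambda)-2\log\frac1\lambda-4\log\log\frac1\lambda\ \le\ 42.$$

### 3.3. How many samples does failure require?

**Proposition 5** *Let $\lambda\in(0,1]$. If Assumption 1 holds and $0<\gamma\le\frac18(n\lambda)^{-2/3}$, then $w(t)\to w_\infty$ for every teacher and every initialization.*

Hence any counterexample with $\gamma=O(L)$ has $n=\Omega(L^{-3/2}/\lambda)$ samples. Theorem 3 provides one with $n=O(L^3/\lambda)$.

**Implication.** The step size in [1] can be increased by a factor of about $L/4$, and no further without additional assumptions. At $w_\infty$, all eigenvalues of the Jacobian of GD are at least $1-\gamma\lambda$. Thus, throughout the range $\gamma<\gamma^\star(\lambda)$, the linearized dynamics needs $\Omega(1/(\lambda L))$ iterations to halve the error. A constant step size that is safe on all data cannot remove the slowdown at small $\lambda$.

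## 4. Conclusion

We determined the worst-case step-size threshold of LKD for small distillation weights, up to an additive constant. The threshold diverges as $\lambda\to0$, consistently with hard-label training, but only logarithmically. Slightly above it, GD from zero can be captured by a stable traveling wave, although the minimizer is also stable.

**Limitation.** The constants and the required smallness of $\lambda$ are not optimized. Our data are constructed, and we do not claim that the same cycles occur on the Gaussian mixtures of [1]. We consider only binary labels, unit temperature and constant step sizes.

## Appendix A. Related Work

**Implicit bias and large steps.** Phuong and Lampert [10] identify the limit of gradient flow under pure distillation, and [1] treats mixed labels and GD with $\gamma<8$. To our knowledge, this was the best range known to hold for all full-rank LKD problems.

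For hard labels, the maximum-margin limit of [11] was extended to large steps in [14]. Convergence rates and the length of the oscillating phase are studied in [3, 12, 13]. In those works the loss has no finite minimizer. Wu et al. [15] obtain large-step guarantees with an $\ell_2$ penalty, which depend on the margin and do not cover soft labels.

**Cycles in logistic regression.** The closest work is that of Meng et al. [9]. They construct non-separable problems in two dimensions with stable cycles at any prescribed fraction of the local stability threshold. The follow-up [8] does so with unit-norm data. The positive results of these papers concern one dimension or a spherical population loss.

LKD is a weighted non-separable problem, since each input carries both labels. However, the constructions in [8, 9] have linearly dependent inputs, and they do not locate a threshold in terms of $\lambda$. We borrow from [9] the idea that a saturated sample can move the iterate a long way while adding little curvature.

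**Techniques.** Eq. (2) is a discrete Lur'e system, a viewpoint discussed in [8]. Our convergence proof combines a quadratic form with the integral of the nonlinearity, in the tradition of Jury and Lee [7]. The sharp second-order term comes from Lemma 7, which is specific to the sigmoid. Cyclically symmetric counterexamples were used for the heavy-ball method in [5]. Trapping a solution between two waves is a classical method for reaction–diffusion equations [4].

## Appendix B. Deferred Proofs

Let $q_t=\sigma(-u_t)$, $r_t=q_t-\varepsilon$ and $e_t=u^\star-u_t=\sigma^{-1}(q_t)-\sigma^{-1}(\varepsilon)$. Define
$$V_t=e_t^\top A^{-1}e_t,\qquad F_t=\sum_i\mathrm{kl}(\varepsilon_i,q_{t,i}),\qquad J_t=\sum_iJ(q_{t,i},\varepsilon_i)=e_t^\top r_t.$$
Then $V_t=\frac n\eta\|w(t)-w_\infty\|_2^2$ and $0\le F_t=n\mathcal E(t)\le J_t$. Since $e_{t+1}=e_t-Ar_t$,
$$V_t-V_{t+1}=2J_t-r_t^\top Ar_t.\tag{3}$$

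### B.1. Proof of Theorem 2

**Eliminating the data matrix.** Let $S=\gamma I-A\succeq0$. Since $2r_t^\top Sr_{t-1}\le r_t^\top Sr_t+r_{t-1}^\top Sr_{t-1}$,
$$\sum_{t=0}^Tr_t^\top Sr_t\ \ge\ \sum_{t=1}^Tr_t^\top Sr_{t-1}=\sum_{t=1}^T\Big[\gamma r_t^\top r_{t-1}+r_t^\top(e_t-e_{t-1})\Big].$$
Expanding the logarithms gives
$$r_t^\top(e_t-e_{t-1})=F_t-F_{t-1}+\sum_i\mathrm{kl}(q_{t,i},q_{t-1,i}).$$
Sum Eq. (3) over $0\le t\le T$, substitute $A=\gamma I-S$, and apply these two relations. Using $V_{T+1},F_T,J_0\ge0$ and $\|r_0\|_2^2\le n$, we obtain
$$V_0+F_0+\gamma n\ge\sum_{i=1}^n\sum_{t=1}^T\Big[2J(q_{t,i},\varepsilon_i)+\mathrm{kl}(q_{t,i},q_{t-1,i})-\gamma(q_{t,i}-\varepsilon_i)(q_{t,i}-q_{t-1,i})\Big].$$

**Applying the scalar inequality.** Multiply the inequality of Lemma 7 (Section B.4) by $\gamma/\Gamma<1$. It shows that each bracket is at least
$$2\Big(1-\frac\gamma\Gamma\Big)J(q_{t,i},\varepsilon_i)-\frac\gamma\Gamma\big(\phi(q_{t,i})-\phi(q_{t-1,i})\big),$$
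where $0\le\phi\le\log L$. The last term telescopes, so
$$2\Big(1-\frac\gamma\Gamma\Big)\sum_{t=1}^TJ_t\le V_0+F_0+n(\gamma+\log L).$$
For small $\lambda$ we have $\gamma+\log L\le3L$. Dividing by $n$ gives the stated bound. In particular $F_t\to0$, so $q_t\to\varepsilon$ and $u_t\to u^\star$. ∎

### B.2. Proof of Theorem 3

The proof has three parts.

- We build a ring of samples and a periodic sequence of boxes that traps their margins, even under small perturbations.
- We use the remaining samples to move GD from zero into the first box.
- We show that the full dynamics remains trapped and contracts.

The first part is the following lemma.

**Lemma 6** *Let $\alpha>0$ be sufficiently small, $\Lambda=\log(1/\alpha)$ and $N=\lceil5/\alpha\rceil$. There are a symmetric matrix $A_0$ indexed by $\mathbb Z_N$ and nonempty compact boxes $\mathcal R_t\subset\mathbb R^N$, $t\in\mathbb Z_N$, with these properties.*

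*(a) We have $0.01I\preceq A_0\preceq(2\Lambda+4\log\Lambda+40.1)I$ and $A_0\mathbf 1=0.01\cdot\mathbf 1$. The absolute row sums of $A_0$ are at most $5\Lambda$, and its diagonal entries are $(2+o(1))\Lambda$.*

*(b) Every $u\in\mathcal R_t$ satisfies $\log\Lambda+8\le|u_i|\le3\Lambda$ for all $i$, and $u_i<0$ exactly when $i=t$.*

*(c) If $u\in\mathcal R_t$ and $\|f\|_\infty\le\alpha/400$, then $u+A_0(\sigma(-u)-\alpha\mathbf 1)+f\in\mathcal R_{t+1}$.*

We prove it in Section B.2.1. In the rest of this section, asymptotic notation refers to $\lambda\to0$. Implied constants depend only on $B$, and not on the choice of $C_B\ge1$.

**Selecting the ring.** The numbers $\log(1/\varepsilon_i)$ lie in $[L,L+B+\log2]$. Divide this range into $O(L)$ intervals of length at most $10^{-4}/L$. One interval contains the values of $\Omega(L^2/\lambda)$ indices. Let $\alpha$ be the smallest $\varepsilon_i$ among these indices, and apply Lemma 6.

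Since $N=\Theta(1/\lambda)$, we can select $N$ of these indices. We call them the *ring samples*, list them first, and write $\varepsilon^R$ for their part of $\varepsilon$. Since $\Lambda/L\to1$, we have $\|\varepsilon^R-\alpha\mathbf 1\|_\infty\le\alpha/(4000\Lambda)$. Hence
$$\|A_0(\varepsilon^R-\alpha\mathbf 1)\|_\infty\le\alpha/800.\tag{4}$$
The other $m=n-N\ge n/2$ samples are *auxiliary*. We index them by $j$ and let $\bar\varepsilon$ be the average of their $\varepsilon_j$.

**Constructing the data.** Fix $u^\circ\in\mathcal R_1$ and define
$$v=\frac{u^\circ-A_0(\frac12\mathbf 1-\varepsilon^R)}{\frac12-\bar\varepsilon},\qquad\kappa_j=\frac{u_j^\star}{\frac12-\varepsilon_j}=2L+O(1).$$
Lemma 6(a,b) and Eq. (4) give $\|v\|_\infty\le7\Lambda$. Take $\eta=n$ and $X=\mathrm{diag}(y)\widetilde X$, where
$$\widetilde X=\begin{pmatrix}A_0^{1/2}&0\\ \frac1m\mathbf 1v^\top A_0^{-1/2}&\mathrm{diag}(\sqrt\kappa)\end{pmatrix},\qquad A=\begin{pmatrix}A_0&\frac1mv\mathbf 1^\top\\ \frac1m\mathbf 1v^\top&\mathrm{diag}(\kappa)+\frac{v^\top A_0^{-1}v}{m^2}\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
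This $\widetilde X$ is invertible. If $d>n$, we append zero columns, which play no further role.

We have $\|v\|_2^2/m=O(L^2/(\lambda n))=o(1)$. So $A$ is within $o(1)$, in spectral norm, of the block-diagonal matrix with blocks $A_0$ and $\mathrm{diag}(\kappa)$. Lemma 6(a) and $\Lambda\le L+B+\log2$ now give the claimed bounds on $\gamma$, on the condition number and on the sample norms.

**The first step.** Write $w=(w',w'')\in\mathbb R^N\times\mathbb R^m$, and use the coordinates $u=A_0^{1/2}w'$ and $\xi_j=\sqrt{\kappa_j}\,w_j''$. The ring margins are $u$. The auxiliary margins are $\xi_j+\zeta(u)$, where $\zeta(u)=v^\top A_0^{-1}u/m$.

Let $r_j=\sigma(-\xi_j-\zeta(u))-\varepsilon_j$, and let $\bar r$ be the average of these residuals. One GD step is
$$u\mapsto u+A_0(\sigma(-u)-\varepsilon^R)+\bar r\,v,\qquad\xi_j\mapsto\xi_j+\kappa_jr_j.\tag{5}$$
By the choice of $v$ and $\kappa$, the step from $w=0$ lands at $u=u^\circ$ and $\xi_j=u_j^\star$.

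**Trapping.** On every box $\mathcal R_t$,
$$|\zeta(u)|\le\delta:=2100\Lambda^2N/m=O\big(L^2/(\lambda n)\big)=o(1).$$
Consider the compact convex sets
$$\mathcal C_t=\{w:\ u\in\mathcal R_t,\ \ |\xi_j-u_j^\star|\le\delta\text{ for all }j\}.$$
We have just shown that $w(1)\in\mathcal C_1$. For $w\in\mathcal C_t$, the mean value theorem gives $r_j=-s_j(\xi_j-u_j^\star+\zeta(u))$ with $0<s_j\le2\lambda$. The new value of $\xi_j-u_j^\star$ is therefore
$$(1-\kappa_js_j)(\xi_j-u_j^\star)-\kappa_js_j\zeta(u).$$
This lies in $[-\delta,\delta]$, because $0<\kappa_js_j<1$. Moreover,
$$\|\bar r\,v\|_\infty\le28\Lambda\lambda\delta=O(L^3/n)\le\alpha/800$$
once $C_B$ is large enough. By Eqs. (4) and (5) and Lemma 6(c), the new $u$ lies in $\mathcal R_{t+1}$. Thus GD maps $\mathcal C_t$ into $\mathcal C_{t+1}$. All auxiliary margins are positive on these sets, so Lemma 6(b) gives Property 2.

**Contraction.** We have $\eta\nabla^2\widehat{\mathcal L}=\widetilde X^\top D\widetilde X$, where the diagonal matrix $D$ holds the values of $\sigma'$ at the margins. On $\mathcal C_t$, these values lie in $(0,e^{-8}/\Lambda]$. At $w_\infty$, they are at most $\lambda$. Since $\gamma\le3\Lambda$, Property 3 follows.

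On $\mathcal C_t$, the Jacobian of the GD map is therefore symmetric, with eigenvalues in $[0.99,1)$. By compactness and convexity, the map is a strict contraction on each $\mathcal C_t$. Its $N$-th iterate maps $\mathcal C_1$ into itself, so Banach's theorem gives convergence to a periodic orbit. The orbit is linearly stable by the Jacobian bound. Its period is exactly $N$, since it misclassifies the $N$ ring samples in turn. This proves Property 1. ∎

#### B.2.1. Proof of Lemma 6

Here asymptotic notation refers to $\alpha\to0$. Set
$$\tau=\log\Lambda+10,\qquad H=\Lambda+\tau,\qquad\rho=1-2\tau/H,\qquad\theta=0.01.$$

**The matrix.** Define a pulse on $\mathbb Z$ by
$$k_0(j)=\begin{cases}H\rho^{j-1},&j\ge1,\\-H\rho^{-j},&j\le0.\end{cases}$$
Its increment $k_0(j+1)-k_0(j)$ equals $2H$ at $j=0$ and $-2\tau\rho^{|j|-1}$ elsewhere. On $\mathbb Z_N$, let
$$k(j)=\sum_{l\in\mathbb Z}k_0(j+lN),\qquad c(j)=k(j+1)-k(j),\qquad(A_0)_{ij}=c(i-j)+\theta\,1\{i=j\}.$$
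The function $c$ is even, sums to zero, and is negative away from $0$. Also $\|c\|_1\le4H$ and $c(0)=2H-o(1)$.

The eigenvalues of $A_0-\theta I$ are
$$2H-4\tau\sum_{j\ge1}\rho^{j-1}\cos(j\omega),\qquad\omega\in\tfrac{2\pi}N\mathbb Z.$$
By the formula for the Poisson kernel, the sum lies between $-1/(1+\rho)$ and $1/(1-\rho)$. The eigenvalues are therefore nonnegative and at most
$$2H+\frac{4\tau}{1+\rho}=\frac{2H^2}\Lambda=2\Lambda+4\tau+o(1).$$
This proves (a).

Represent $\mathbb Z_N$ by $-N/2<j\le N/2$. Since $N\ge e^\Lambda$, we have $k(j)=k_0(j)+o(1)$ uniformly. Also $\|k\|_\infty\le2\Lambda$ and $\|k\|_1\le H^2/\tau\le\Lambda^2$. Directly from the definition,
$$\Lambda+k_0(0)=-\tau,\qquad\Lambda+k_0(-1)=\tau,\qquad\Lambda+k_0(j)\ge\tau(1+2\rho)\ge2.5\tau\quad(j\ne0,-1).\tag{6}$$
Finally, $|k_0(j)|\le H\rho^{\Lambda-1}=o(1)$ for $|j|>\Lambda$.

**Two exact waves.** Let $*$ denote convolution on $\mathbb Z_N$, and let $\delta_0$ be the indicator of $0$. Define the $N$-periodic function $\psi$ by $\psi(j)=\frac12-\frac{2j-1}{2N}$ for $1\le j\le N$. Then $|\psi|\le\frac12$ and $\psi(j+1)-\psi(j)=\delta_0(j)-1/N$.

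For $M\in\{\Lambda-1,\Lambda+1\}$, we claim that the continuous map
$$U\mapsto M+(k+\theta\psi)*\sigma(-U)\tag{7}$$
preserves the cube $\|U-M-k\|_\infty\le1/4$.

Take $U$ in this cube, so that $|U-\Lambda-k_0|\le2$, and put $Q=\sigma(-U)$. On the window $W=\{-\Lambda\le j\le0\}$, Eq. (6) gives
$$\sum_{j\in W}|Q(j)-\delta_0(j)|\le2e^{2-\tau}+\Lambda e^{2-2.5\tau}\le\frac1{100\Lambda}.\tag{8}$$
Outside $W$ we have $k\ge-o(1)$, so
$$Q(j)\le(1+o(1))e^{1/4-M}\le4\alpha.\tag{9}$$
Thus $\|Q\|_1\le22$. The image of $U$ differs from $M+k$ by at most
$$\|k*(Q-\delta_0)\|_\infty+\frac\theta2\|Q\|_1\le\frac{\|k\|_\infty}{100\Lambda}+4\alpha\|k\|_1+0.11\le0.13+o(1).$$
This proves the claim.

Brouwer's theorem now gives fixed points $U^\pm$ of Eq. (7) for $M=\Lambda\pm1$. They satisfy $U^+-U^-\ge3/2$. Let $\alpha^\pm$ be the average of $Q^\pm=\sigma(-U^\pm)$. By Eqs. (8) and (9),
$$\alpha^+\le(1+o(1))\big(\tfrac15+e^{-3/4}\big)\alpha\le\tfrac34\alpha.$$
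For $|j|>\Lambda$ we have $U^-(j)\le\Lambda-\frac34+o(1)$, and hence
$$\alpha^-\ge(1-o(1))e^{3/4}\alpha\ge\tfrac54\alpha.$$

Taking increments in the fixed-point equation gives
$$U^\pm(j+1)-U^\pm(j)=(c*Q^\pm)(j)+\theta\big(Q^\pm(j)-\alpha^\pm\big).$$
Therefore the vectors $u_t^\pm$ with entries $U^\pm(t-i)$ satisfy
$$u_{t+1}^\pm=u_t^\pm+A_0\big(\sigma(-u_t^\pm)-\alpha^\pm\mathbf 1\big).\tag{10}$$

**Comparison.** Let $\mathcal R_t=\{u:u_t^-\le u\le u_t^+\}$. Every $u\in\mathcal R_t$ satisfies $|u_i-\Lambda-k_0(t-i)|\le2$. Together with Eq. (6) and $|k_0|\le H$, this proves (b).

Let $G(u)=u+A_0(\sigma(-u)-\alpha\mathbf 1)$. Its Jacobian is $I-A_0\,\mathrm{diag}(\sigma'(u))$. The off-diagonal entries are nonnegative because those of $A_0$ are negative. On $\mathcal R_t$, the diagonal entries are at least $1-3e^{-8}$, by (a) and (b). Hence $G$ preserves the entrywise order on $\mathcal R_t$. By Eq. (10), $G(u_t^\pm)=u_{t+1}^\pm+\theta(\alpha^\pm-\alpha)\mathbf 1$. For $u\in\mathcal R_t$ we conclude that
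$$u_{t+1}^-+\frac\alpha{400}\mathbf 1\ \le\ G(u)\ \le\ u_{t+1}^+-\frac\alpha{400}\mathbf 1,$$
which is (c). ∎

### B.3. Proof of Proposition 5

By Eq. (1), we may assume $\gamma\ge8$. Put $P_t=\sum_iq_{t,i}$, $E=\sum_i\varepsilon_i$ and $\beta=1/(4\gamma)$. The hypothesis gives $E\le n\lambda\le(8\gamma)^{-3/2}\le\beta$. In this proof, $O(1)$ means bounded as $T\to\infty$.

**Time averages.** The steps $Ar_t$ are bounded, and $J_t\to\infty$ as $\|u_t\|_2\to\infty$. By Eq. (3), $V_t$ decreases whenever $u_t$ is outside a fixed bounded set. So the trajectory is bounded, and $\sum_{t<T}r_t=A^{-1}(u_T-u_0)=O(1)$.

Since $r_{t,i}^2\le q_{t,i}-2\varepsilon_ir_{t,i}$, we get $\sum_{t<T}\|r_t\|_2^2\le ET+O(1)$. Using Eq. (3) and $F_t\le J_t$,
$$\sum_{t<T}P_t=ET+O(1),\qquad\sum_{t<T}F_t\le\frac\gamma2ET+O(1).\tag{11}$$

**Calm steps.** Call a time $t$ *calm* if $P_t\le\beta$, and let $g_t=r_t^\top Ar_t$. At a calm time, the step $\Delta=Ar_t$ satisfies $\|\Delta\|_\infty\le\gamma(P_t+E)\le1/2$. Along this step, the value of $\sigma'$ in coordinate $i$ is therefore at most $2q_{t,i}\le1/(2\gamma)$. Taylor's theorem and $\|\Delta\|_2^2\le\gamma g_t$ give
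$$F_{t+1}\le F_t-g_t/2.\tag{12}$$
Also $r_{t+1}=r_t-D\Delta$ for a diagonal matrix $D$ with $0\le D_{ii}\le2q_{t,i}$. Since $DAD\preceq D$, we have $g_{t+1}\le g_t-\Delta^\top D\Delta$. By Cauchy–Schwarz,
$$(P_{t+1}-P_t)^2\le\mathrm{tr}(D)\,\Delta^\top D\Delta\le2P_t(g_t-g_{t+1}).\tag{13}$$
If all large times are calm, Eq. (12) gives $g_t\to0$, and hence $u_t\to u^\star$.

**Counting times.** Otherwise, take an arbitrarily large time $T$ that is not calm. Consider a maximal run $I=[t_0,t_2)\subset[0,T)$ of calm times that contains a time with $P_t\le\beta/2$. Let $t_1$ be the last such time in $I$, and put $\nu_I=t_1-t_0+1$.

Since $P_{t_2}>\beta$, Eq. (13) and Cauchy–Schwarz give
$$\beta^2/4\le(P_{t_2}-P_{t_1})^2\le2g_{t_1}\sum_{t\in I}P_t.$$
The sequence $g_t$ is nonincreasing on $I$, so Eq. (12) gives $F_t\ge(t_1+1-t)g_{t_1}/2$ for $t_0\le t\le t_1$. Hence $\sum_{t\in I}F_t\ge\nu_I^2g_{t_1}/4$. Eliminating $g_{t_1}$,
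$$\nu_I\le\frac{\sqrt{32}}\beta\Big(\sum_{t\in I}F_t\Big)^{1/2}\Big(\sum_{t\in I}P_t\Big)^{1/2}.$$
Sum over the runs, using Cauchy–Schwarz and Eq. (11). At most $4\sqrt\gamma\,ET/\beta+O(1)$ times $t<T$ have $P_t\le\beta/2$. By Eq. (11), at most $2ET/\beta+O(1)$ have $P_t>\beta/2$. Letting $T\to\infty$ gives
$$1\le4\gamma(4\sqrt\gamma+2)E\le20\gamma^{3/2}E\le20/8^{3/2}<1,$$
a contradiction. ∎

### B.4. Technical Lemma

**Lemma 7** *Let $\lambda$ be sufficiently small, $\Gamma=2L+4\log L-5$, and*
$$\phi(a)=\max\Big\{0,\ \min\Big\{\log\frac1{1-a},\,\log L\Big\}-3\Big\}.$$
*For all $\varepsilon\in(0,\lambda]$ and $a,b\in(0,1)$,*
$$\Gamma(a-\varepsilon)(a-b)\le2J(a,\varepsilon)+\mathrm{kl}(a,b)+\phi(a)-\phi(b).\tag{14}$$

**Proof** Write $r=a-\varepsilon$. For small $\lambda$ we have $2L\le\Gamma\le3L$ and $\lambda\le L^{-2}/2$. Since binary entropy is at most $\log2$,
$$\mathrm{kl}(a,b)\ge a\log\frac1b+(1-a)\log\frac1{1-b}-\log2.\tag{15}$$
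If $\phi(b)>0$, then $\phi(b)+3=\min\{\log\frac1{1-b},\log L\}$, and Eq. (15) gives
$$\mathrm{kl}(a,b)-\phi(b)\ge2-a\log L.\tag{16}$$

*Case 1: $a\le L^{-2}$.* Here $|r|\le L^{-2}$. If $\phi(b)>0$, the left side of Eq. (14) is at most $3/L$, and the right side is at least $1$ by Eq. (16).

Suppose instead that $\phi(b)=0$. The derivative of $\sigma^{-1}$ is at least $L^2$ between $a$ and $\varepsilon$, so $J(a,\varepsilon)\ge L^2r^2$. By Pinsker's inequality, the right side of Eq. (14) is at least
$$2L^2r^2+2(a-b)^2\ge4L|r|\,|a-b|,$$
which suffices.

*Case 2: $a>L^{-2}$ and $a-b\le3/4$.* Here $a/2\le r\le a$, and
$$\frac{J(a,\varepsilon)}r\ge L+\log(1-\lambda)+\log a+\log\frac1{1-a}.\tag{17}$$
Whether or not $\phi(b)$ vanishes, $\mathrm{kl}(a,b)-\phi(b)\ge-a\log L\ge-2r\log L$. The right side of Eq. (14) is thus at least $r(2L-6\log L-1)\ge\frac34\Gamma r$, which suffices.

*Case 3: $a-b>3/4$.* Here $a>3/4$, $\phi(b)=0$ and $0<r\le a<1$. Put $\bar a=1-a$. Eq. (17) still holds. Together with Eq. (15), it gives
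$$\frac{2J(a,\varepsilon)}r\ge2L+2\log\frac1{\bar a}-1,\qquad\frac{\mathrm{kl}(a,b)}r\ge\log\frac1b-1.$$
Also $\phi(a)/r\ge\min\{\log(1/\bar a),\log L\}-3$. For every $x>0$, the bound $\log(Lx)\le Lx/2$ gives
$$\min\{\log(1/x),\log L\}\ge\log L-Lx/2.$$
Apply this three times with $x=\bar a$ and once with $x=b$. The right side of Eq. (14), divided by $r$, is then at least
$$2L+4\log L-5-\frac L2(3\bar a+b)\ \ge\ \Gamma(1-\bar a-b)=\Gamma(a-b).\qquad∎$$
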